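# Limits of Formulations and Valid Inequalities for Black Start Allocation

Claude

*Autonomous unpublished manuscript*

Mixed integer models for black start allocation describe restoration period by period, and they are strengthened by adding the same valid inequalities in every period. We establish limits of this approach for the model of Patsakis, Aravena, Rajan, and Oren. For every fixed $\varepsilon\in(0,1)$, we construct restorable systems of size $n$ in which starting all generators takes $2^{n^{\Omega(1)}}$ periods, even if the capability to absorb reactive power is multiplied by $2-\varepsilon$. The continuous relaxation needs only $k+O(n)$ periods, even with every time-invariant valid inequality on $k+1$ consecutive periods. The factor 2 is sharp. For integer data of polynomial magnitude, every restorable system can be restored in polynomially many periods once that capability is doubled, so the existing model decides restorability within a factor 2. No mixed integer program constructible in polynomial time achieves a smaller factor unless NP = PSPACE. We also show that, for fixed $k$, a nearly linear integrality gap remains on a path with no power or crew limits.

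*Subject classifications:* Integer Programming Theory, Computational Complexity, Energy

*Area of review:* Optimization

## 1. Introduction

After a large blackout, the grid is rebuilt around a few black start units (BSUs), which can start without outside power. The operator energizes lines from these units toward other generators and cranks them. Two physical effects restrict this process. Lightly loaded lines inject reactive power, so only a limited part of the network can be energized at once. Moreover, a running generator may have a minimum output, so it must stay connected to enough load while the network around it is switched.

The black start allocation (BSA) problem selects the BSUs subject to a budget. Patsakis et al. (2020) formulate it as a time-indexed mixed integer linear program (MILP) that includes both effects. They then strengthen the island energization (IE) constraints, which require a running generator in every energized island. Their Type I and Type II inequalities are imposed separately in each period, and they close most of the root gap on most of the test systems.

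This success suggests looking for more facets of the IE polytope, for inequalities that combine IE with the power constraints, and for inequalities that link several periods. We ask how much all such additions could achieve together. We give the relaxation every valid inequality that spans $k+1$ consecutive periods and has the same form at all times. We call these inequalities *stationary*, and we place no limit on their number or on the cost of separating them.

Our main example shows that this relaxation can underestimate the restoration time by an exponential factor, unless $k$ is itself exponential (Proposition 1). The true time remains exponential when the reactive absorption capability is multiplied by any fixed factor below 2. At the factor 2, it becomes polynomial for every restorable instance with integer data of polynomial magnitude (Proposition 3). The same threshold limits formulations of any form: the existing model attains the factor 2, and no MILP constructible in polynomial time improves on it unless NP = PSPACE (Corollary 2).

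The main example relies on line limits and minimum generation. A second result shows that stationary inequalities have a weakness even without power and crew limits. If every bus has a generator and the budget allows one BSU, then for fixed $k$ the relaxation restores every connected network in logarithmic time, whatever its radius (Proposition 2).

## 2. Literature Review

### 2.1. Black Start Allocation and Its Formulations

Optimization models for BSA appear in Qiu et al. (2016) and Patsakis et al. (2018). Patsakis et al. (2019) compare flow and cut-set formulations of the IE constraints. Patsakis et al. (2020) add the Type II inequalities, identify facets on complete graphs, and replace the active power flows by cut constraints. Their only hardness result is that linear optimization over the IE constraints of one period is NP-hard.

It is known in other settings that understanding a single period does not suffice. For example, Gupta et al. (2014) prove logarithmic hardness of approximation for maintaining a spanning tree over time. We are not aware of earlier lower bounds for BSA that cover all stationary inequalities or all efficiently constructible MILPs.

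### 2.2. Reconfiguration Problems

A reconfiguration problem asks whether one given solution can be changed into another by small feasible steps. Morsy et al. (2026) study such transitions between transmission topologies. Gopalan et al. (2009) show that the shortest transition between two solutions of a Boolean formula can be exponentially long. Ito et al. (2011) prove PSPACE-completeness for several problems, including the reassignment of customers to power supplies. They also obtain a factor 2 approximation for set cover reconfiguration by passing through the union of two covers.

The closest result to ours is that of Hirahara and Ohsaka (2024b), who prove that improving this factor 2 is PSPACE-hard. It builds on the inapproximability theory of Hirahara and Ohsaka (2024a) and Karthik and Manurangsi (2023). Our auxiliary Proposition EC.2 adapts their ideas. We prove it in full because we need to control the length of a transition, in addition to its existence. Our upper bound extends the union argument of Ito et al., and our use of saturated lines to direct power follows Chakrabarty et al. (2013).

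The contributions here are the threshold for restoration from a total blackout, where no initial configuration is prescribed, and the unconditional bounds for stationary inequalities.

## 3. Notation

The power system has buses $N$, branches $E$, and generators $G$. Its size is $n=|N|+|E|+|G|$. The binary variable $u_{BS_g}$ indicates that generator $g$ is a BSU. In period $t\ge0$, the binary variables $u_i^t$ and $u_{ij}^t$ indicate energized buses and branches, $u_g^t$ indicates that $g$ has been started, and $u_{CR_g}^t$ indicates that it is cranking. A started generator that is no longer cranking is *running*. We set $u_g^t=0$ for $t<0$.

Generator $g$ has allocation cost $C_{BS_g}$, integer cranking time $T_{CR_g}\ge1$, cranking power $P_{CR_g}$, and output limits $P_g^{\max}\ge P_g^{\min}\ge0$. The budget is $B$ and the crew limit is $K_{\rm crew}\ge1$. The net reactive injections of generators, buses, and branches are $\underline Q_g$, $b_i$, and $b_{ij}$. Negative values represent absorption.

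## 4. Black Start Allocation Model

We recall the model of Patsakis et al. (2020). Its budget, start-up, switching, and reactive power constraints are

$$\sum_{g\in G}C_{BS_g}u_{BS_g}\le B, \tag{1a}$$

$$u_i^0=0,\qquad u_g^t\ge u_g^{t-1},\qquad u_{CR_g}^t=u_g^t-u_g^{t-T_{CR_g}}, \tag{1b}$$

$$u_{CR_g}^t\le u_i^t+u_{BS_g}\quad\text{for } g \text{ at bus } i, \tag{1c}$$

$$u_{ij}^t\le u_i^{t-1}+u_j^{t-1},\quad t\ge1, \tag{1d}$$

$$\sum_{(ij)\in E}(u_{ij}^t-u_{ij}^{t-1})^+\le K_{\rm crew},\quad t\ge1, \tag{1e}$$

$$\sum_{g\in G}\underline Q_g\,u_g^{\max\{0,\,t-T_{CR_g}-1\}}+\sum_{i\in N}b_iu_i^t+\sum_{(ij)\in E}b_{ij}u_{ij}^t\le0. \tag{1f}$$

Two further requirements hold in every period.

*Island energization.* The endpoints of energized branches and the buses of running generators are energized. Every energized bus is joined to a running generator by energized branches.

*Active power.* Power is conserved at each bus and flows only on energized branches, in either direction and within their limits. An energized bus may serve any part of its load, and other buses serve none. A generator that is not a BSU consumes $P_{CR_g}$ while cranking and produces between $P_g^{\min}$ and $P_g^{\max}$ while running. A running BSU produces between $0$ and $P_g^{\max}$. All other outputs are zero.

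The MILP expresses these requirements with power variables, the products $u_g^t(1-u_{BS_g})$, and an energization flow that delivers $1/|N|$ from running generators to each energized bus. Its objective sums, over a finite horizon, the numbers of energized buses and branches and a capacity term that vanishes if there is no load. Branches may be de-energized at any time, but generators never shut down.

The *state* $\boldsymbol x^t$ consists of the allocation variables and all variables of period $t$. A *schedule* is an infinite sequence of states satisfying all constraints, including integrality. To give the system *margin* $\alpha\ge1$ is to multiply every negative coefficient of (1f) by $\alpha$. The margin is 1 unless stated otherwise.

Let $\tau(\alpha)$ be the earliest period by which a schedule with margin $\alpha$ can have started all generators, or $\infty$ if none does. The instance is *restorable* if $\tau(1)<\infty$.

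## 5. Limits of Stationary Inequalities

### 5.1. The Strongest Stationary Relaxation

We call an inequality

$$\sum_{j=0}^{k}\boldsymbol a_j^T\boldsymbol x^{t+j}\le a \tag{2}$$

*stationary with span $k$* if it holds for every schedule and every $t\ge0$. Its coefficients may depend on the instance in any way, but not on $t$. The Type I and Type II inequalities, all other facets of the IE polytope, and the active power cuts have span 0. Auxiliary variables private to one period or window, such as those of the multi-commodity flow formulation, are also covered, because projecting them out leaves inequalities of the form (2).

A *relaxed schedule* is an infinite sequence that satisfies the continuous relaxation of the MILP and all stationary inequalities with span $k$. Let $\tau_k$ be the earliest period in which a relaxed schedule can have $u_g^t=1$ for all $g$. We take $k\ge2$, since smaller spans only weaken the relaxation.

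### 5.2. An Exponential Gap

The following is our main example. It is proved in appendix EC.2.

**PROPOSITION 1.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and instances of arbitrarily large size $n$, with three generators, unit cranking times, and integer data of absolute value at most $3n$, such that for every crew limit*

$$2^{n^c}\le\tau(2-\varepsilon)\le\tau(1)<\infty,\qquad\text{while}\qquad \tau_k\le k+O(n)\ \text{ for all }k\ge2.$$

Carrying products of variables from one period to the next does not remove the gap.

**REMARK 1.** Fix $r\ge1$. Proposition 1 remains true, with $c$ depending also on $r$, if the state is extended by all products of at most $r$ of its entries and (2) may use these variables.

### 5.3. Networks without Power Limits

We next isolate the effect of the switching constraint (1d). The statements of this subsection are proved in appendix EC.3.

**ASSUMPTION 1.** *The network is connected and $|N|\ge3$. Each bus has one generator, with unit cost and unit cranking time. We have $B=1$ and $K_{\rm crew}\ge|E|$. All loads, cranking powers, minimum outputs, and reactive coefficients are zero.*

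**PROPOSITION 2.** *Under Assumption 1, $\tau(1)$ equals the radius of the network plus one, whereas*

$$\tau_k\le1+(4k+1)\lceil\log_{k+1}|N|\rceil .$$

*If the network is a path, then also $\tau_k\ge k(\log_{2k+2}|N|-1)$.*

Thus $\tau_k=\Theta(k\log|N|/\log k)$ on long paths for $2\le k\le\sqrt{|N|}$. The gap also appears in the original objective.

**COROLLARY 1.** *Let Assumption 1 hold on a path, and let $2\le k\le|N|$. For a suitable horizon, the relaxation with all stationary inequalities of span $k$ exceeds the optimal objective by a factor $\Omega\big(|N|\log k/(k\log|N|)\big)$.*

## 6. Limits of Arbitrary Formulations

The statements of this section are proved in appendix EC.4.

### 6.1. A Polynomial Horizon at Margin 2

The factor $2-\varepsilon$ in Proposition 1 cannot be raised to 2. Let $W$ be the number of distinct subset sums of the negative coefficients among the $b_i$ and $b_{ij}$. If only generators absorb reactive power, then $W=1$. For integer coefficients, $W\le1+\sum|b_i|+\sum|b_{ij}|$.

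**PROPOSITION 3.** *Every restorable instance satisfies*

$$\tau(2)\le\sum_{g\in G}(T_{CR_g}+2)+|G|\,W\,(|E|+2).$$

### 6.2. PSPACE-completeness

Proposition 1 leaves open the use of time-dependent inequalities or of entirely different variables. The next result addresses both.

**PROPOSITION 4.** *Deciding restorability is PSPACE-complete. For every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish $\tau(1)<\infty$ from $\tau(2-\varepsilon)=\infty$, even with three generators, unit cranking times, and integer data written in unary.*

Say that a formulation *decides restorability within a factor $\alpha$* if it maps each instance, in polynomial time, to an MILP that is feasible when $\tau(1)<\infty$ and infeasible when $\tau(\alpha)=\infty$.

**COROLLARY 2.** *For integer data written in unary, the model of section 4, with margin 2, a polynomial horizon, and a deadline for starting all generators, decides restorability within a factor 2. No formulation does so within a constant factor below 2 unless NP = PSPACE.*

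## 7. Conclusions and Future Research

We identified two limits on improving the BSA model. Stationary inequalities can miss an exponential delay, and they miss most of the delay caused by distance even on a path. In addition, the factor 2 attained by the existing model is optimal among efficiently constructible MILPs, unless NP = PSPACE.

These are worst-case statements and do not conflict with the small gaps observed on test systems. The instances of Proposition 1 are artificial, their active power limits are exactly balanced, and the exponent $c$ is small. Proposition 2 has a more direct practical reading, since it points to inequalities that depend on elapsed time. One example is $u_i^t\le\sum_g u_{BS_g}$, with the sum over generators at distance less than $t$ from $i$.

It remains open whether the threshold is still 2 on planar networks, or when generators are allowed to shut down.

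# Proofs of Statements

## EC.1. Auxiliary Results

### EC.1.1. Joining Random Pieces of Schedules

A *piece* is a finite run of consecutive states of a schedule. A *rest state* is a state of a schedule in which no generator is cranking. If all $\underline Q_g\le0$, a schedule remains feasible when it is paused in a rest state for any number of periods, or forever.

**PROPOSITION EC.1.** *Suppose that all cranking times are 1 and all $\underline Q_g\le0$. Let $\Sigma_0,\dots,\Sigma_J$ be random pieces with finitely many outcomes, where $\Sigma_j$ has $L_j$ steps and ends in a rest state. Suppose that $\Sigma_0$ begins in period 0. For $j\ge1$, suppose that $\Sigma_j$ begins in a rest state and that its mean first state equals the mean last state of $\Sigma_{j-1}$. Then some relaxed schedule equals the mean last state of $\Sigma_J$ from period $Jk+\sum_jL_j$ onward.*

*Proof of Proposition EC.1.* Concatenate the means of the pieces, pause for $k$ steps at each junction, and hold the last state forever. A window of $k+1$ states has $k$ steps, so it cannot contain steps from two different pieces. It is therefore a window of the mean of a single $\Sigma_j$, padded by pauses. Hence it is a convex combination of windows of schedules, and it satisfies (2).

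The first window is a convex combination of initial windows, so the relaxed constraints of periods 0 and 1 hold. For $t\ge2$, the relaxed constraints are convex, have the same form for all $t$, and involve only periods $t-2$, $t-1$, and $t$. They hold because $k\ge2$. □

### EC.1.2. Encoding Walks by Covers

We use two published results.

*Codes* (Justesen 1972). For some constant $\Delta>0$ and every $h$, one can construct in polynomial time a linear encoding $\{0,1\}^h\to\{0,1\}^M$, with $M=O(h)$, in which the codewords of distinct messages differ in at least $\Delta M$ positions. By repeating bits, we may assume $\Delta M>2$.

*Proofs of proximity* (Ben-Sasson et al. 2006; see also Dinur and Reingold 2006). For every $\delta>0$ there are constants $q$ and $\gamma\in(0,1)$ with the following property. From a Boolean circuit with input $y$, one can compute in polynomial time a nonempty list of tests, each reading at most $q$ bits of $y$ and of an auxiliary string $\pi$. If the circuit accepts $y$, then some $\pi$, computable in polynomial time, passes all tests. If $(y,\pi)$ fails less than a fraction $\gamma$ of the tests, then $y$ differs from an accepted input in at most a fraction $\delta$ of its bits.

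Given a set $I$ of *items* and a family of subsets called *clauses*, a *cover* is a set of items that meets every clause.

**PROPOSITION EC.2.** *Fix $\eta\in(0,1)$. Let $\Gamma$ be an undirected graph on $\{0,1\}^h$ whose adjacency relation is given by a circuit. In polynomial time one can compute items $I$, clauses, an integer $V\ge1/\eta$, and, for any given vertex $v$, a cover $A(v)$ of size $V$, with the following properties.*

*(a) If $v$ and $v'$ are adjacent, then $A(v)$ can be changed into $A(v')$ by adding and deleting single items, through covers of size at most $(1+\eta)V$.*

*(b) Let $A_0,\dots,A_L$ be covers, with $L\ge1$, $A_0\supseteq A(v)$, and $A_L\supseteq A(v')$. If $|A_{t-1}\cup A_t|\le(2-\eta)V$ for $t=1,\dots,L$, then $\operatorname{dist}_\Gamma(v,v')\le2L$.*

*Proof of Proposition EC.2.* Consider the circuit that accepts two strings of length $M$ when they encode equal or adjacent vertices. Take its tests for $\delta=\Delta/8$. Choose a constant $m$ with $(1-\gamma/2)^m<\eta$, and let $R=\lceil2m/\eta\rceil$. Introduce strings of variables $y_1,\dots,y_R$ of length $M$. For each of the $R^2$ ordered pairs $(i,j)$, introduce a string $\pi_{ij}$ and a copy of the tests on $(y_i,y_j,\pi_{ij})$.

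A *view* is an $m$-tuple of tests from the combined list. Let $V$ be the number of views, so $V\ge R^2\ge1/\eta$. An item is a view together with an assignment to the variables it reads that passes its $m$ tests. Each view has at most $2^{qm}$ items. There are two kinds of clauses:

1. For each view, the set of all its items.
2. For each two items of different views that disagree on a variable, the set of all *other* items of those two views.

A full assignment that passes all tests selects one item per view, and these items form a cover. For each ordered pair of equal or adjacent vertices, fix the auxiliary string supplied by the cited result. Every tuple $(v_1,\dots,v_R)$ of pairwise equal or adjacent vertices then determines such an assignment. Let $A(v)$ be the cover obtained from $(v,\dots,v)$.

For (a), change the entries of the tuple from $v$ to $v'$ one at a time. One change affects at most a fraction $2/R$ of the tests, and hence at most a fraction $2m/R\le\eta$ of the views. Add the new items of these views, and then delete the obsolete ones. Every intermediate set contains a cover and has size at most $(1+\eta)V$.

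For (b), call a view *fixed* in a cover $A$ if $A$ contains exactly one of its items. By the clauses of the second kind, the items of fixed views agree on common variables. They define a partial assignment $\rho(A)$. If $A\subseteq U$ are covers, then $\rho(A)$ extends $\rho(U)$.

Let $U_t=A_{t-1}\cup A_t$. Every view has an item in $U_t$, so at least $2V-|U_t|\ge\eta V$ views are fixed. If a fraction $\theta$ of the tests occurs in fixed views, then $\theta^m\ge\eta$, and so $\theta>1-\gamma/2$. Call a pair $(i,j)$ *$t$-good* if less than a fraction $\gamma$ of its tests occurs in no fixed view of $U_t$. More than half of the pairs are $t$-good. Choose $i_t$ so that $(i_t,j)$ is $t$-good for more than $R/2$ indices $j$.

Suppose $(i,j)$ is $t$-good. In every full extension of $\rho(U_t)$, the strings $y_i$ and $y_j$ lie within $\Delta M/4$ positions of unique codewords, and these encode equal or adjacent vertices. The decoded vertices do not depend on the extension. Indeed, any two extensions are joined by a sequence of extensions that differ in one bit at a time. The codewords at consecutive steps differ in at most $\Delta M/2+1<\Delta M$ positions, so they coincide.

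Let $v_t$ be the vertex decoded from $y_{i_t}$ in this way. For $t<L$, some $j$ makes $(i_t,j)$ $t$-good and $(i_{t+1},j)$ $(t+1)$-good. A full extension of $\rho(A_t)$ extends both $\rho(U_t)$ and $\rho(U_{t+1})$. In it, $y_j$ decodes to a vertex within distance 1 of both $v_t$ and $v_{t+1}$. Thus $\operatorname{dist}_\Gamma(v_t,v_{t+1})\le2$.

Finally, $A(v)\subseteq U_1$, so the assignment of $(v,\dots,v)$ extends $\rho(U_1)$, and $v_1=v$. In the same way $v_L=v'$. This proves (b). □

### EC.1.3. The Power System

Fix $\varepsilon\in(0,1)$. Choose $\eta\in(0,1)$ and an integer $\ell\ge3$ such that

$$(2-\varepsilon)(1+\eta)\,\ell\le(2-\eta)(\ell-2). \tag{EC.1}$$

Apply Proposition EC.2 to a graph $\Gamma$, and let $P$ and $P'$ be nonempty sets of its vertices.

Buses 0, 1, and 2 carry the generators $g_0$, $g_1$, and $g_2$. We call bus 1 the *hub*. Branches are either *heavy* or *light*. A *link* is a path of $\ell$ heavy branches whose interior buses have no other branches. The network has three parts.

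1. For each item, there is an *item bus* joined to the hub by a *direct* link.
2. For each $v\in P$, a chain of $V+1$ links joins bus 0 to the hub. Its $V$ junctions are new item buses, one for each item of $A(v)$. For each $v\in P'$, a chain of the same kind joins the hub to bus 2.
3. For each clause $C$, there is a *clause bus*. It has a light branch of limit 1 to every item bus whose item lies in $C$. If there are $d_C$ such buses, it also has a light branch of limit $d_C-1$ to the hub.

The load of an item bus equals its number of light branches, which is positive. All other loads are zero, so the total load is $D=\sum_Cd_C$. Heavy branches have limit $3D$ and $b_{ij}=1$. Light branches and all buses have reactive coefficient zero. Let $B=1$ and $Q=\ell\lfloor(1+\eta)V\rfloor$. All generators have unit cranking time and $P_g^{\max}=3D$. Their other data are:

| Generator | $C_{BS_g}$ | $P_{CR_g}$ | $P_g^{\min}$ | $\underline Q_g$ |
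|---|---|---|---|---|
| $g_0$ | 1 | 0 | 0 | $-Q$ |
| $g_1$ | 2 | $2D$ | $D$ | 0 |
| $g_2$ | 2 | $2D$ | 0 | 0 |

Only $g_0$ can be a BSU. Since $D\le|E|$ and $Q\le|E|$, all data have absolute value at most $3n$. We call a link or chain *complete* when all its branches are energized. An item bus is *active* when energized heavy branches join it to the hub.

**PROPOSITION EC.3.** *For every crew limit, this instance is restorable if $\operatorname{dist}_\Gamma(P,P')<\infty$. Moreover, $\tau(2-\varepsilon)\ge\frac12\operatorname{dist}_\Gamma(P,P')$.*

*Proof of Proposition EC.3.* We first construct schedules. Suppose that all light branches are energized and that the items of the active buses form a cover. Then $g_1$ can deliver its minimum output $D$ as follows. Active item buses are supplied through heavy branches. Every inactive item bus draws one unit from each adjacent clause bus. The bus of clause $C$ has an active neighbor, so it draws at most $d_C-1$ units from the hub.

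For a vertex $v$, let $X(v)$ be the state in which $g_0$ and $g_1$ are running, $g_2$ has not started, and the energized branches are the light branches and the direct links of $A(v)$. Power flows as just described. We use three kinds of moves, always energizing one branch per period next to an energized bus.

*Entering, for $v\in P$.* Allocate $g_0$ and start it in period 0. Energize the chain of $v$ and then all light branches, serving no load. Crank $g_1$ through the chain. Once $g_1$ runs, de-energize the link at bus 0. Then repeatedly complete the direct link of the item at the far end of the remaining chain, and de-energize the outermost link of that chain. This reaches $X(v)$ in $O(n)$ periods.

*Moving, for adjacent $v$ and $v'$.* Complete and de-energize direct links according to Proposition EC.2(a). This leads from $X(v)$ to $X(v')$.

*Leaving, for $v\in P'$.* From $X(v)$, complete the links of the chain of $v$ in order from the hub. Whenever a junction is reached, de-energize the direct link of its item. When bus 2 is reached, crank $g_2$ with $2D$ additional units from $g_1$. This reaches a rest state with all generators running in $O(n)$ periods.

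Entering and leaving use at most $\ell(V+1)\le Q$ heavy branches at a time, and moving uses at most $Q$. Thus (1f) holds. Whenever $g_1$ runs, the active items form a cover, and the light branches keep every item bus connected to the hub. This proves the first claim.

Now take a schedule with margin $2-\varepsilon$ that starts $g_1$ in period $t_1$ and $g_2$ in period $t_2$. By (1f) and (EC.1), each period has at most

$$(2-\varepsilon)Q\le(2-\eta)(\ell-2)V \tag{EC.2}$$

energized heavy branches. Let $A_t$ be the set of items that have an active bus in period $t$. We verify the hypotheses of Proposition EC.2(b).

*The first and last sets.* The light branches have total limit less than $2D$. Hence, when $g_1$ or $g_2$ cranks, energized heavy branches must join it to a running generator. If $t_2\le t_1$, they join bus 2 to bus 0 in period $t_2$. This takes $2\ell(V+1)$ branches and contradicts (EC.2). Therefore $t_1<t_2$. The chain of some $v\in P$ is complete in period $t_1$, and the chain of some $v'\in P'$ is complete in period $t_2$. Thus $A_{t_1}\supseteq A(v)$ and $A_{t_2}\supseteq A(v')$, and both sets are covers.

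*The intermediate sets.* Let $t_1<t<t_2$. Generator $g_1$ produces at least $D$, and no generator consumes power. So every load is fully served, and the other generators produce nothing. Let $Z$ consist of all buses, other than clause buses, that are not joined to the hub by energized heavy branches. Power enters $Z$ only through the light branches of its item buses, and their number equals the load of $Z$. Each of them therefore carries one unit into $Z$. If $A_t$ missed a clause $C$, its bus would send out $d_C$ units and receive at most $d_C-1$. Hence $A_t$ is a cover.

*Consecutive unions.* Consider a link that is complete in period $t+1$. By the IE constraints, each interior bus energized in period $t$ is joined along the link to one of its ends. If two interior buses were de-energized in period $t$, all buses between them would be too. Some branch would then have no energized endpoint in period $t$, contrary to (1d). So at least $\ell-2$ interior buses, and hence at least $\ell-2$ branches of the link, are energized in period $t$.

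By (EC.2), at most $(2-\eta)V$ links are therefore complete in at least one of the periods $t$ and $t+1$. These links connect to the hub every bus that is active in either period. It follows that $|A_t\cup A_{t+1}|\le(2-\eta)V$.

Proposition EC.2(b) now gives $\operatorname{dist}_\Gamma(P,P')\le2(t_2-t_1)\le2t_2$. □

## EC.2. Proofs of Statements of Section 5.2

*Proof of Proposition 1.* Let $\Gamma$ be the path on the integers $0,\dots,2^h-1$, written in binary. The item set $I$ of Proposition EC.2 has size polynomial in $h$ and does not depend on $P$ or $P'$.

Choose $|I|+2$ vertices at pairwise distance at least $\lfloor2^h/(|I|+2)\rfloor$. The incidence vectors $\chi^{A(v)}\in\mathbb R^I$ of their covers are affinely dependent. As in Radon's theorem, separate the positive and negative coefficients of a dependence. This gives disjoint nonempty sets $P$ and $P'$ of the chosen vertices, with probability distributions $\mu$ and $\mu'$, such that

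$$\sum_{v\in P}\mu(v)\chi^{A(v)}=\sum_{v\in P'}\mu'(v)\chi^{A(v)}. \tag{EC.3}$$

Build the instance of section EC.1.3 for these sets. For large $h$, its size is at most $h^a$, where $a$ depends only on $\varepsilon$. By Proposition EC.3, it is restorable and

$$\tau(2-\varepsilon)\ge\tfrac12\lfloor2^h/(|I|+2)\rfloor\ge2^{h/2}\ge2^{n^{1/(2a)}}.$$

The sizes are unbounded, because there are only finitely many instances of each size with data bounded by $3n$.

It remains to bound $\tau_k$. In $X(v)$, route the energization flow of each bus along a path that does not depend on $v$. Bus 0 is supplied by $g_0$, item and clause buses from the hub through light branches, and interior buses from the hub along their link. With this choice, every entry of $X(v)$, including the power flows, is an affine function of $\chi^{A(v)}$. By (EC.3), $X(v)$ has the same mean under $\mu$ and $\mu'$.

Let $\Sigma_0$ be the entering move for a vertex drawn from $\mu$, and let $\Sigma_1$ be the leaving move for a vertex drawn from $\mu'$. Pad each by pauses to a fixed length $O(n)$. Since $\Gamma$ is connected, every $X(v)$ occurs in some schedule, so the outcomes of $\Sigma_1$ are pieces. Proposition EC.1 gives $\tau_k\le k+O(n)$. □

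*Proof of Remark 1.* Each entry of the extended state $X(v)$ is a polynomial of degree at most $r$ in $\chi^{A(v)}$. Choose $(|I|+1)^r+2$ vertices instead of $|I|+2$, and take an affine dependence among their vectors of monomials of degree at most $r$. The extended states then have equal means, and the size is still polynomial in $h$. The rest of the proof is unchanged. □

## EC.3. Proofs of Statements of Section 5.3

*Proof of Proposition 2.* Without a BSU, nothing starts. Suppose the BSU is at bus $v$, and consider a bus energized in period $t+1$. If it has an energized branch, then by (1d) it is within distance 1 of a bus energized in period $t$. Otherwise its own generator is running, so the bus equals $v$ or was energized in period $t$.

It follows that the buses energized in period $t$ are within distance $t-1$ of $v$. Energizing every available branch attains this bound, and a generator can start as soon as its bus is energized. Hence $\tau(1)$ is the radius plus one.

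For $v\in S\subseteq N$, let $Y(S,v)$ be the following state. The BSU is at $v$, the buses of $S$ are energized, their generators are running, and everything else is off. This is a rest state: energize the whole network from $v$, start the other generators of $S$, and then de-energize all branches and the remaining buses. Similarly, if $S\subseteq S'$ and every bus of $S'$ is within distance $3k$ of $S$, then a piece of $3k+1$ steps leads from $Y(S,v)$ to $Y(S',v)$.

The vertices of a connected graph with at least three vertices have a cyclic order in which consecutive vertices are at distance at most 3 (Karaganis 1968). Use this order to identify $N$ with the integers modulo $|N|$. If $0\in S$ and $v$ is uniform, the mean of $Y(S+v,v)$ depends only on $|S|$.

For $1\le s\le|N|$, define

$$S_s=\{\lfloor j|N|/s\rfloor:0\le j<s\},\qquad S_s'=S_s+\{0,\dots,k\}.$$

The cyclic gaps of $S_s$ equal $\lfloor|N|/s\rfloor$ or $\lceil|N|/s\rceil$, so $|S_s'|=\min\{|N|,(k+1)s\}$. Every bus of $S_s'+v$ is within distance $3k$ of $S_s+v$.

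Let $\Sigma_0$ start a uniformly chosen BSU $v$ and reach $Y(\{v\},v)$ in one step. For $j=1,\dots,\lceil\log_{k+1}|N|\rceil$, let $\Sigma_j$ lead from $Y(S_s+v,v)$ to $Y(S_s'+v,v)$, where $s=(k+1)^{j-1}$ and $v$ is uniform. The means agree at each junction, and the last state has all generators running. Proposition EC.1 gives the upper bound.

On a path, the first paragraph of this proof shows that the inequalities

$$1+\sum_{i\in N}u_i^{t+j}\le(2k+2)\Big(1+\sum_{i\in N}u_i^t\Big),\qquad j=1,\dots,k,$$

are stationary with span $k$. Every relaxed schedule therefore satisfies $1+\sum_iu_i^t\le(2k+2)^{\lceil t/k\rceil}$. In one that attains $\tau_k$, all bus variables equal 1 in period $\tau_k+1$. Thus

$$\log_{2k+2}|N|\le\lceil(\tau_k+1)/k\rceil\le\tau_k/k+1.\qquad\square$$

*Proof of Corollary 1.* Let $t^*$ be the upper bound of Proposition 2, and use the periods $0,\dots,2t^*$. The relaxed schedule above has all buses energized from period $t^*$ onward, so its objective is at least $|N|t^*$. An integer solution energizes at most $2t$ buses and $2t$ branches in period $t$, so its objective is at most $12(t^*)^2$. The ratio is at least $|N|/(12t^*)$, and $t^*=O(k\log|N|/\log k)$. □

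## EC.4. Proofs of Statements of Section 6

*Proof of Proposition 3.* Take a schedule that starts each generator $g$ in some period $t_g$. Call period $t$ *busy* if $t=0$ or if $t_g\le t\le t_g+T_{CR_g}$ for some $g$. Otherwise call it *quiet*. There are at most $1+\sum_g(T_{CR_g}+1)$ busy periods. The quiet periods before the last start form at most $|G|$ maximal intervals, since each interval is followed by a start.

Within a quiet interval, no generator cranks, and all generator status terms in the constraints are constant. We may therefore replace the interval by any feasible sequence with the same generator statuses and the same first and last states, shifting the later periods accordingly.

For a state $X$ of the interval, write the left side of (1f) as $\iota(X)-\kappa(X)$, where $\iota$ collects the positive terms and $-\kappa$ the negative ones. Then $\iota(X)\le\kappa(X)$, and $\kappa$ takes at most $W$ values on the interval.

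Let $X$ and $Y$ be states of the interval with $\kappa(Y)\le\kappa(X)$. With margin 2, we can pass from $X$ to $Y$ in at most $|E|+1$ steps. Energize the missing branches of $Y$ one at a time, each next to an energized bus. This is possible because every island of $Y$ contains a running generator, whose bus is energized in $X$. Keep the power flows of $X$ and serve no additional load. Each intermediate state $Z$ satisfies

$$\iota(Z)\le\iota(X)+\iota(Y)\le\kappa(X)+\kappa(Y)\le2\kappa(X)\le2\kappa(Z).$$

In one more step, de-energize everything outside $Y$ and adopt its flows.

Now begin at the first state of the interval. If no later state of the interval has larger $\kappa$, pass directly to its last state. Otherwise, pass to the predecessor of the first later state with larger $\kappa$, take the original step to that state, and repeat. There are at most $W$ rounds, each of at most $|E|+2$ steps. The new interval has at most $1+W(|E|+2)$ periods. Summing over the intervals and adding the busy periods gives the bound. □

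*Proof of Proposition 4.* To continue a schedule, it suffices to remember the allocation and the energized buses and branches, together with two facts about each started generator: whether it started in period 0, and the time since its start, capped at $T_{CR_g}+1$. This takes polynomial space, and each step can be checked by linear programming. An instance is restorable exactly when it can reach a quiet period with all generators started, since such a state can be held forever. Savitch's theorem gives membership in PSPACE.

For hardness, take a deterministic polynomial-space machine with a unique accepting configuration, in which it halts. For a given input, let $\Gamma$ join each configuration to its successor by an undirected edge. Let $P$ contain the initial configuration and $P'$ the accepting one. Adjacent configurations either both lead to acceptance or both do not. Hence $\operatorname{dist}_\Gamma(P,P')$ is finite exactly when the machine accepts.

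The instance of section EC.1.3 is computable in polynomial time. By Proposition EC.3, it has $\tau(1)<\infty$ if the machine accepts, and $\tau(2-\varepsilon)=\infty$ otherwise. □

*Proof of Corollary 2.* Let $\bar T$ be the bound of Proposition 3 with $W$ replaced by $1+\sum|b_i|+\sum|b_{ij}|$. It is polynomial for unary data. Use the model with margin 2, the deadline $u_g^{\bar T}=1$ for all $g$, and last period $\bar T+\max_gT_{CR_g}+1$. This MILP is feasible if $\tau(1)<\infty$. Conversely, its last period is quiet, so any feasible solution extends to a schedule and shows that $\tau(2)<\infty$.

Feasibility of an MILP with rational data is in NP. A formulation with a constant factor below 2 would therefore, by Proposition 4, place every problem of PSPACE in NP. □
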